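# Deep Exploration via Prior Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study value function learning that is regularized toward *prior observations*: sampled states that come with no action, reward or successor. We show that they reduce deep exploration to supervised learning with an arbitrary nonlinear family of value functions. If their distribution covers the transitions, a least-squares ensemble learns in polynomially many episodes and regressions, assuming only that the family contains the optimal value function. If the family is closed under Bellman backups and the environment is coverable, ordinary least squares with random labels suffices, and only one good policy need be covered. Without prior observations, every method that fits one period at a time can require exponentially many episodes or regressions.

## 1. Introduction

An agent in a large environment must generalize across states, and it must seek out information that lies many actions away. Practitioners handle the first task by regression, usually with a neural network. It would be valuable if the same tool could handle the second.

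Osband, Van Roy, Russo and Wen (2019) proposed randomized least-squares value iteration (RLSVI) for this purpose. It fits value functions to perturbed data while regularizing toward a random prior. Their experiments use neural networks, but their regret bound is tabular. The general reduction available to them, due to Li and Littman (2010), ends at a "knows what it knows" regression problem for which no general efficient method is known.

Two obstacles have since emerged. First, a family that contains the optimal value function may still require exponentially many episodes (Weisz et al., 2021). Most guarantees therefore require the family to contain Bellman backups as well, a property that enlarging a network can destroy. Second, even when few episodes suffice, access to regression may not be enough to explore (Golowich et al., 2024).

Osband et al. remark that the prior could be expressed through observations rather than parameters. We show that this form of prior can overcome both obstacles, even when the observations are bare states. Such states might come from a collection of images or from a generative model. The agent never has to be placed in them.

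Our first algorithm gives prior observations a small weight and an optimistic target. It then fits the pointwise maximum of an ensemble by least squares, one member at a time. The fit ends up above the optimal value function even when the family cannot represent the regression targets. Theorem 1 bounds the learning time with no condition on Bellman backups, eluder dimension or action gaps. To our knowledge, it is the first guarantee for online exploration in stochastic environments that allows an arbitrary family, assumes only realizability of that family, and uses only single-period supervised fits.

Our second algorithm gives prior observations random targets and uses ordinary least squares. Theorem 2 shows that it competes with any policy whose states are covered, provided the family is closed under backups. This includes low-rank environments with unknown features. Theorem 3 shows that neither result survives the removal of prior observations.

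## 2. Literature review

Worst-case bounds for randomized value functions are known for tabular representations (Russo, 2019), linear MDPs (Zanette et al., 2020), and closed families of bounded eluder dimension (Ishfaq et al., 2021, following Wang et al., 2020). Recent work treats tabular ensembles (Cassel and Rosenberg, 2026) and linear Bellman completeness (Fan, 2026). The eluder dimension of a neural network can be exponentially large, so these results leave nonlinear generalization largely open.

Realizability alone suffices for deterministic systems with bounded eluder dimension (Wen and Van Roy, 2013) and for state aggregation (Dong et al., 2019). It fails for linear families (Weisz et al., 2021; Wang et al., 2021). Under low Bellman rank it suffices statistically (Jiang et al., 2017). Dann et al. (2018) show that the corresponding algorithm is not efficient given standard oracles, and give an alternative for deterministic hidden dynamics.

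The closest results give the agent additional access to the environment.

- Xie and Jiang (2021) learn offline under realizability and our Assumption 1. They need rewards and successors at the sampled states, and they compare all pairs of functions in the family.
- Mhammedi et al. (2024) use resets to visited states. Their oracle-efficient algorithm needs an action gap or realizability for all policies.
- Song et al. (2023) use least squares with offline transitions, under Bellman completeness and low bilinear rank.
- Song et al. (2024) use offline states alone. Without resets, they require these states to have been generated by a policy.

With no additional access, algorithms for low-rank environments fit transition models (Agarwal et al., 2020) or solve min-max problems that couple consecutive periods (Mhammedi et al., 2023). Golowich et al. (2024) and Rohatgi and Foster (2025) establish limits of regression oracles. Theorem 3 adapts the former's separation to the oracles and assumptions used here.

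Several of our ingredients have precedents. Artificial histories appear in Osband and Van Roy (2015), and randomly labeled draws from a base measure appear in smoothed online learning (Block et al., 2022; Haghtalab et al., 2022). Bach (2019) and Liu and Kolarijani (2024) approximate values by maxima of basis functions. Our stopping argument resembles that of multicalibration (Hébert-Johnson et al., 2018). Goldwasser et al. (2020) successively discard unlabeled points on which fits disagree, and Azar et al. (2017) keep a running minimum of optimistic estimates.

## 3. Reinforcement learning problem

An episode has periods $t=0,\dots,H-1$. Period $t$ has a finite state space $\mathcal S_t$, whose size enters none of our bounds. There are $A$ actions, and $\mathcal X_t$ denotes the set of state-action pairs. The initial distribution is $\rho$ and the transition law is $P_t(\cdot\mid x)$. Rewards are nonnegative, and from any state their sum to the end of the episode is at most one.

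For a distribution $p$ and a function $h$, write $p[h]$ for the expectation and $h_+=\max(h,0)$. For a state-action function $Q$, let $V_Q(s)=\max_aQ(s,a)$ and
$$T_tQ(x)=\mathbb E[r_{t+1}+V_Q(s_{t+1})\mid x_t=x].$$
Functions indexed by $H$ are zero.

A policy $\pi$ has state-action values $Q^\pi_t$ and expected return $v^\pi$. We write $p^\pi_t$ for the law of $x_t$ under $\pi$, and use stars for optimal values. If episode $\ell$ uses policy $\pi^\ell$, then
$$\mathrm{Regret}(L)=\sum_{\ell=1}^L\mathbb E[v^*-v^{\pi^\ell}].$$

For each period the agent has a compact family $\mathcal F_t$ of functions $\mathcal X_t\to[0,1]$ that contains the zero function. We fix an integer $d\ge1$ such that, for every $u\in(0,1]$, each family has a sup-norm $u$-cover of size at most $(e/u)^d$. For finite families, any $d\ge\max_t\log|\mathcal F_t|$ will do. For ReLU networks with bounded weights and inputs, $d$ is polynomial in the size of the network.

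The agent can also draw states from distributions $\mu_t$ on $\mathcal S_t$. A **prior observation** is such a state paired with a uniformly random action. Its law is denoted $\nu_t$.

**Assumption 1 (The prior covers transitions).** For some $C\ge1$, we have $\rho\le C\mu_0$ and $P_t(\cdot\mid x)\le C\mu_{t+1}$ for all $t<H-1$ and all $x$.

For example, suppose states are rich observations emitted by latent states, and the dynamics depend only on the latter. Assumption 1 then holds for any mixture of the emission laws that gives each latent state weight at least $1/C$.

**Definition 1 (Coverability; Xie et al., 2023).** The environment is $\Gamma$-coverable if there are distributions $\bar\nu_t$, possibly unknown, with $p^\pi_t\le\Gamma\bar\nu_t$ for all $\pi$ and $t$.

Assumption 1 implies coverability with $\Gamma=CA$. Transition matrices of rank $R$ imply it with $\Gamma=RA$, because every row is a combination, with coefficients in $[-1,1]$, of $R$ rows spanning maximal volume.

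**Assumption 2 (Closure).** We have $\frac12T_tQ\in\mathcal F_t$ for every $Q:\mathcal X_{t+1}\to[0,1]$.

The factor $\frac12$ only normalizes the range. Our first theorem uses Assumption 1 and our second uses Assumption 2.

## 4. Prior observations

The following variant of the deep-sea problem of Osband et al. (2019) shows what bare states can contribute.

**Example 1 (Scrambled deep sea).** There are two actions and $M$ states per period. Each state has a hidden label $(z,a^\star)$. The flag $z\in\{0,1\}$ records whether the treasure can still be reached, and $a^\star$ is the action that keeps it within reach.

An episode starts at a uniformly random state with flag one. After action $a$, the next state is uniform among those with flag $z\mathbf 1\{a=a^\star\}$. In the last period, this quantity is paid as the only reward. Hence $Q^*_t(s,a)=z\mathbf 1\{a=a^\star\}$.

Suppose a fraction $2^{-t}$ of the states in period $t$ have flag one, and the family includes many decoy labelings with the same proportions. Under random play, the state in each period is uniformly distributed and the reward is almost always zero. A regression within one period has no reason to prefer the true labeling to a decoy.

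Now suppose half of the prior observations have flag one. In late periods they differ from the agent's own experience, and $Q^*_t$ expresses that difference. A regression that assigns high targets to prior observations is therefore drawn to $Q^*_t$. The resulting fit supplies informative targets to earlier periods.

## 5. Algorithms

### 5.1 Value function learning

Both algorithms use the same outer loop. Each round fits only its own data, and earlier experience is retained through a running minimum.

**Algorithm 1: `explore`**
```
Input: fit, rounds J, episodes per round n
U[t] = 1 for t in 0..H-1
for j in 1..J:
    buffer = n episodes, acting greedily with respect to U
    for t in 0..H-1:
        data = [(x_t, r_{t+1} + max_a U[t+1](s_{t+1}, a))
                for each episode in buffer]
        W[t] = fit(data, F_t, ν_t)
    U[t] = min(U[t], W[t]) for all t
```

### 5.2 Least squares through a maximum

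The first fitting routine grows an ensemble until no further member reduces the loss appreciably.

**Algorithm 2: `fit_max`**
```
Input: data, family F, prior ν; parameters η, γ
draw n prior observations x' from ν
Loss(W) = mean over data of (W(x) - y - 2η)²
          + η · mean over x' of (W(x') - 2)²
W = 0
repeat:
    W = W + argmin over real b of Loss(W + b)
    f = argmin over f in F of Loss(max(W, f))
    if Loss(max(W, f)) > Loss(W) - γ: return max(W, 0)
    W = max(W, f)
```

With neural networks, each regression trains one network alongside a frozen one. The additive prior of Osband et al. (2019) has the same form, with a sum in place of the maximum.

The maximum is what produces optimism. Suppose the targets are at least $Q^*_t$ in conditional mean. Adding $Q^*_t$ to the ensemble changes $W$ only where $W<Q^*_t$, and there it moves $W$ toward the targets. So the routine cannot stop while $W$ lies appreciably below $Q^*_t$ on prior observations. As in the monotonicity argument of Osband et al., we compare with the true value function and never need to represent the backup of an iterate.

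### 5.3 Randomization via random labels

The second routine uses ordinary weighted least squares. Each member sees fresh prior observations with random targets, restricted to the region where earlier members still agree.

**Algorithm 3: `fit_noise`**
```
Input: data, family F, prior ν; parameters m, N, α
Loss(f) = mean over data of (f(x) - y/2)²
f_0 = argmin over f in F of Loss(f)
B = 0
for i in 1..m:
    draw N prior observations x', each with a random sign ξ
    keep those with B(x') < 1
    f_i = argmin over f in F of
          Loss(f) + α² · sum over kept x' of (f(x') - ξ/α)²
    B = B + (f_i - f_0)²
return 2(f_0 + B)
```

## 6. Regret bounds

Let $U^j_t$, $W^j_t$ and $\pi_j$ be the estimate, fit and greedy policy of round $j$. The agent plays $L=Jn$ episodes, with expected average return
$$\bar v=\frac1J\sum_{j=1}^J\mathbb E[v^{\pi_j}].$$
Thus $\mathrm{Regret}(L)=L(v^*-\bar v)$. Throughout, $\epsilon\in(0,1]$ and $\eta=\epsilon/(11H)$.

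### 6.1 Main results

**Theorem 1 (Realizability suffices).** *Suppose Assumption 1 holds. Fix an integer $k\ge1$ and run `explore` with `fit_max`, using*
$$J=\Big\lceil\frac{CA}{\eta}\Big\rceil,\qquad \gamma=\frac{\eta^2}{6kCAJ},\qquad n=\Big\lceil\frac{200d}{\gamma^2}\log\frac{200kHJ}{\gamma\eta}\Big\rceil .$$
*If $Q^*_t\in\mathcal F_t$ for every $t$, then $\mathrm{Regret}(L)\le\epsilon L$.*

*More generally, let each $g_t$ be the maximum of at most $k$ members of $\mathcal F_t$, and suppose*
$$g_t\le T_tg_{t+1}+\eta\qquad\text{for all }t. \tag{1}$$
*Then $\bar v\ge\rho[V_{g_0}]-\epsilon$. The algorithm uses*
$$L=\tilde O\big(k^2d\,C^5A^5H^7/\epsilon^7\big)$$
*episodes, $HL$ prior observations, and $O(kC^3A^3H^5/\epsilon^4)$ regressions.*

Condition (1) is one-sided, so enlarging the family never invalidates it. It has three useful special cases.

- **Any representable policy.** Every $Q^\pi$ satisfies (1). The agent therefore competes with any policy whose value function lies in the family, whether or not $Q^*$ does.
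- **Misspecification.** Any $g_t\in\mathcal F_t$ with $\|g_t-Q^*_t\|_\infty\le\eta/2$ satisfy (1). The tolerated error does not shrink with $C$, $A$ or $d$.
- **Classification.** Suppose a finite collection of sets contains each level set $\{Q^*_t\ge i\eta\}$. Take the members of $\mathcal F_t$ to be the functions $i\eta\mathbf 1_c$, with $c$ in the collection and $0\le i\le1/\eta$. Then $g_t=\eta\lfloor Q^*_t/\eta\rfloor$ qualifies with $k=\lceil1/\eta\rceil$. For each $i$, the loss in Algorithm 2 is affine in $\mathbf 1_c$, so cost-sensitive binary classification is the only oracle needed.

**Theorem 2 (Ordinary least squares suffices under closure).** *Suppose Assumption 2 holds and the environment is $\Gamma$-coverable. Fix $C\ge1$, put $J=\lceil\Gamma/\eta\rceil$, and let $m$ be the least positive integer with*
$$42\sqrt{d/m}\,\log(emd)\le\eta/(CAJ).$$
*Run `explore` with `fit_noise`, using*
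$$N=md,\qquad \alpha=\frac{\eta^2}{20Nm},\qquad n=\Big\lceil\frac{16}{\alpha}\Big(d\log\frac{6e}{\alpha}+\log\frac{HJ}{\eta}\Big)\Big\rceil .$$
*Then $\bar v\ge v^\pi-\epsilon$ for every policy $\pi$ whose state distribution in each period $t$ is at most $C\mu_t$. The numbers of episodes, prior observations and regressions are polynomial in $d,C,\Gamma,A,H$ and $1/\epsilon$.*

Here the prior may put weight on unreachable states, and no policy need generate it.

### 6.2 Analysis of on-policy Bellman error

Call the fit $W^j_t$ **calibrated** if $p^{\pi_j}_t[W^j_t-T_tU^j_{t+1}]\le8\eta$. This constrains only a signed average. The fit may be far from the backup at individual states.

**Lemma 1 (Predicted and actual returns).** *Suppose the environment is $\Gamma$-coverable, $J\ge\Gamma/\eta$, and every fit is calibrated. Then*
$$\frac1J\sum_{j=1}^J\big(\rho[V_{U^j_0}]-v^{\pi_j}\big)\le9H\eta .$$

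*Proof.* Since $\pi_j$ is greedy, Bellman errors telescope along its trajectories:
$$\rho[V_{U^j_0}]-v^{\pi_j}=\sum_tp^{\pi_j}_t[U^j_t-T_tU^j_{t+1}].$$
Because $U^{j+1}_t\le W^j_t$, the $t$th term is at most $8\eta+p^{\pi_j}_t[U^j_t-U^{j+1}_t]$. Both routines return nonnegative functions, so $1\ge U^j_t\ge U^{j+1}_t\ge0$. Therefore
$$\sum_jp^{\pi_j}_t[U^j_t-U^{j+1}_t]\le\Gamma\,\bar\nu_t[U^1_t-U^{J+1}_t]\le\Gamma\le J\eta .$$
Summing over $t$ and dividing by $J$ proves the claim. ∎

### 6.3 Optimism of the fits

The next two lemmas concern a single regression problem. The data are $n$ independent copies of a pair $(x,y)$ with $y\in[0,2]$, and $\bar y(x)=\mathbb E[y\mid x]$ is a version of the conditional mean defined on all state-action pairs. Let $p$ be the law of $x$, let $W$ be the returned function, and let $\delta\in(0,1)$. The proofs are in the appendix.

**Lemma 2 (Optimism through a maximum).** *Fix $f\in\mathcal F$ with $f\le\bar y+2\eta$. Suppose $\gamma\le\eta^2$ and $n\ge200d\gamma^{-2}\log(200/(\gamma\delta))$. Then `fit_max` solves at most $3/\gamma$ regressions, and with probability at least $1-\delta$,*
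$$p[W-\bar y]\le8\eta\qquad\text{and}\qquad\nu[(f-W)_+]\le6\gamma/\eta .$$

**Lemma 3 (Optimism through random labels).** *Suppose $\bar y/2\in\mathcal F$, $N=md$, $\alpha=\eta^2/(20Nm)$, and $n\ge16\alpha^{-1}(d\log(6e/\alpha)+\log(1/\delta))$. With probability at least $1-\delta$ over the data, the output of `fit_noise` satisfies $p[W-\bar y]\le8\eta$ for every draw of prior observations and signs, and*
$$\mathbb E\big[\nu[(\bar y-W)_+]\bigm|\mathrm{data}\big]\le42\sqrt{d/m}\,\log(emd).$$

Conditionally on earlier rounds, the data of round $j$ and period $t$ have this form, with $p=p^{\pi_j}_t$ and $\bar y=T_tU^j_{t+1}$.

### 6.4 Proof of Theorem 1

It suffices to prove the general statement, since $g=Q^*$ gives the first. Put $\delta=\eta/(kHJ)$. For each round, period and member of $g_t$, consider the event that the hypothesis of Lemma 2 holds but its conclusion fails. With probability at least $1-\eta$, none of these events occurs. Assume this from now on.

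We show by induction on $j$ that
$$\nu_t[(g_t-U^j_t)_+]\le\frac{(j-1)\eta}{CAJ}\qquad\text{for all }t. \tag{2}$$
This holds for $j=1$ because $U^1_t=1$.

Suppose it holds for some $j\le J$. For any state distribution $\sigma\le C\mu_t$,
$$\sigma[V_{g_t}-V_{U^j_t}]\le C\sum_{s,a}\mu_t(s)\,(g_t-U^j_t)_+(s,a)=CA\,\nu_t[(g_t-U^j_t)_+]\le\eta. \tag{3}$$
By Assumption 1, we may apply (3) in period $t+1$ to every transition law $P_t(\cdot\mid x)$. This gives $T_tg_{t+1}\le T_tU^j_{t+1}+\eta$ at every $x$, an inequality that is trivial for $t=H-1$. Together with (1), it yields
$$g_t\le T_tU^j_{t+1}+2\eta .$$

Every member $f$ of $g_t$ therefore satisfies the hypothesis of Lemma 2. Hence $W^j_t$ is calibrated, and summing over the members gives
$$\nu_t[(g_t-W^j_t)_+]\le\frac{6k\gamma}{\eta}=\frac{\eta}{CAJ}.$$
Since $(g_t-U^{j+1}_t)_+\le(g_t-U^j_t)_++(g_t-W^j_t)_+$, the induction is complete.

Applying (3) to $\rho$ shows that $\rho[V_{g_0}]\le\rho[V_{U^j_0}]+\eta$ in every round. Lemma 1, with $\Gamma=CA$, now gives
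$$\rho[V_{g_0}]-\frac1J\sum_jv^{\pi_j}\le(9H+1)\eta .$$
The excluded event adds at most $\eta$ to the expectation, and $(9H+2)\eta\le\epsilon$. The resource bounds follow from $L=Jn$ and the bound $3HJ/\gamma$ on the number of regressions. ∎

The factor $C$ does not compound over periods. Inequality (3) turns an average error in period $t+1$ into a uniform error in period $t$, which the shift $2\eta$ in the targets absorbs entirely.

### 6.5 Proof of Theorem 2

Apply Lemma 3 to each fit with $\delta=\eta/(HJ)$. Let $\mathcal E$ be the intersection of the resulting data events, so that $\mathbb P(\mathcal E)\ge1-\eta$. Define
$$e^j_t=\big(\min(1,T_tU^j_{t+1})-U^j_t\big)_+ .$$
We have $U^j_t=\min(1,W^1_t,\dots,W^{j-1}_t)$, and $T_tU^j_{t+1}\le T_tU^i_{t+1}$ for $i<j$. Hence
$$e^j_t\le\sum_{i<j}(T_tU^i_{t+1}-W^i_t)_+ .$$
Since $p^\pi_t\le CA\,\nu_t$, Lemma 3 and the choice of $m$ give $\mathbb E\big[\mathbf 1_{\mathcal E}\,p^\pi_t[e^j_t]\big]\le\eta$.

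Because $Q^\pi_t\le1$, at every $x$ we have
$$\begin{aligned}(Q^\pi_t-U^j_t)_+(x)&\le e^j_t(x)+(Q^\pi_t-T_tU^j_{t+1})_+(x)\\&\le e^j_t(x)+\mathbb E_\pi\big[(Q^\pi_{t+1}-U^j_{t+1})_+(x_{t+1})\mid x_t=x\big].\end{aligned}$$
Iterating along $\pi$ yields $v^\pi-\rho[V_{U^j_0}]\le\sum_tp^\pi_t[e^j_t]$. On $\mathcal E$, all fits are calibrated and Lemma 1 applies. Thus $v^\pi-\bar v\le H\eta+9H\eta+\eta\le\epsilon$. ∎

## 7. Necessity of prior observations

A *single-period query* specifies a period $t$ and a continuous loss, and returns a minimizer in $\mathcal F_t$. The loss may depend arbitrarily on everything the agent has seen. Such queries include both of our routines' regressions, as well as the perturbed and regularized regressions of RLSVI with a separate function for each period.

**Theorem 3 (Lower bound).** *Consider an algorithm without prior observations that accesses the families only through $q$ single-period queries and outputs a policy after $L$ episodes. There are an environment, families and a tie-breaking rule with the following properties.*

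1. *We have $A=2$, $d=H+2$, $v^*=1$ and $Q^*_t\in\mathcal F_t$.*
2. *Assumption 2 holds, and Assumption 1 holds with $C=2$ for some $\mu$.*
3. *The output policy has expected return at most $(L+Hq+2)\,2^{-H}$.*

*Proof.* We draw an instance of Example 1 at random. In a random labeling of period $t$, the states have independent labels, with $z\sim\mathrm{Bernoulli}(2^{-t})$ and an independent uniform $a^\star$. Draw $K=2^H$ independent labelings for each period, and let labeling $K$ define the environment. The probability that a required flag is absent tends to zero as $M\to\infty$, and we discard such instances.

Each labeling defines a function $h(s,a)=z\mathbf 1\{a=a^\star\}$. Let $\mathcal F_t$ consist of all functions $uh+u'(1-h)$ with $u,u'\in[0,1]$. Break ties between labelings by a uniformly random order, and within a labeling by a fixed rule. Rewards and transition laws depend only on the true $h$, so properties 1 and 2 hold. For $\mu_t$, take the average of the two transition laws into period $t$, with $\mu_0=\rho$.

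Append an episode that follows the output policy. Define the *null run* by showing the algorithm only zero rewards and answering its queries from labelings $1,\dots,K-1$. Let $E$ be the event that some episode of the null run earns a reward. Let $E_t$ be the event that some period-$t$ query would have selected labeling $K$, had it been available. The real and null runs agree until one of these events occurs. So the expected return of the output is at most $\mathbb P(E)+\sum_t\mathbb P(E_t)$.

Next define a *planted run*, with the same rewards and query answers as the null run. Here the visited states are independent and uniform. Each receives a fresh uniform $a^\star$, and its flag follows the recursion of Example 1. Labeling $K$ takes these values at visited states and independent random values elsewhere.

For an outcome with no repeated state, the ratio of null to planted probability is a product of $(L+1)H$ factors $M\omega/|Z|$. Here $\omega$ is the probability of the visited state's flag under a random labeling, and $Z$ is the set of states in that period with that flag. As $M\to\infty$, repetitions have vanishing probability and every factor tends to one in probability, uniformly over algorithms. The total variation distance between the two runs therefore tends to zero.

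In the planted run, the algorithm's view is independent of the fresh actions $a^\star$. Given that view, each episode has flag one in period $t$ with probability $2^{-t}$, independently across episodes. This has two consequences. First, $\mathbb P(E)\le(L+1)2^{-H}$. Second, for each fixed $t$, labeling $K$ of period $t$ is distributed as a fresh random labeling, independent of the view and the decoys.

It follows that $\mathbb P(E_t)$ equals the probability that labeling $K$ is ever selected when the states are independent of all labelings and period-$t$ queries may use all $K$ of them. In that experiment the labelings are exchangeable and at most $q$ are selected, so $\mathbb P(E_t)\le q/K$.

The expected return is thus at most $(L+1+Hq)2^{-H}+o(1)$ on average over instances. For large $M$, some instance satisfies property 3. ∎

With prior observations from $\mu$, either of our algorithms solves these same instances to constant accuracy using a number of episodes and queries polynomial in $H$.

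## 8. Closing remarks

Prior observations let a regression-based agent explore deeply with nonlinear value functions. When they cover the transitions, the family need only contain the value function being sought.

The results have limits. They concern the algorithms above, not unmodified RLSVI. Efficiency is measured relative to a regression or classification oracle, and regression through a maximum is nonconvex even for linear families. Assumption 1 is useful only when $C$ is moderate, which generally excludes deterministic dynamics on a large state space. The polynomial exponents are large, and we do not claim they are sharp. It remains open whether the same access permits regret of order $\sqrt L$, and whether ordinary least squares suffices under realizability alone.

## Appendix A. Proofs of technical lemmas

### A.1 Proof of Lemma 2

In this proof, $W$ denotes the final iterate before clipping, so the output is $W_+$. Put $\tilde y=y+2\eta\in[0,3]$. Write $\hat{\mathbb E}$ and $\hat{\mathbb E}'$ for averages over the data and the prior observations.

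*Size of the ensemble.* After the first centering, the loss is at most that of the constant $3/2$, and hence at most $5/2$. Each accepted member lowers it by at least $\gamma$. There are therefore at most $3/\gamma$ regressions, and $W=\max_i(f_i+b_i)$ has at most $3/\gamma$ terms, with $f_i\in\mathcal F$.

Shifts and maxima with members of $\mathcal F$ preserve the property $\max W-\min W\le1$. Centering gives
$$\hat{\mathbb E}[W-\tilde y]=\eta\,\hat{\mathbb E}'[2-W], \tag{4}$$
so a weighted mean of $W$ lies in $[0,3]$. Thus $-1\le W\le4$. After dropping terms that never attain the maximum, we have $b_i\in[-2,4]$.

Cover both $\mathcal F$ and $[-2,4]$ at scale $\gamma/20$, and clip the resulting maxima to $[-1,4]$. This gives a fixed set $\mathcal W$ of at most $(61/\gamma)^{6d/\gamma}$ functions, one of which is within $\gamma/10$ of $W$.

*Concentration.* Fix $w\in\mathcal W$ and let $\Delta_w=(f-w)_+\in[0,2]$. Adding $f$ reduces the squared error at a data point by
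$$G_w=(w-\tilde y)^2-(\max(w,f)-\tilde y)^2=\Delta_w^2+2\Delta_w(\tilde y-f).$$
Given $x$, the variable $\tilde y-f$ has nonnegative mean and lies in an interval of length two. Hoeffding's lemma gives $\mathbb E[e^{-G_w/2}\mid x]\le1$. Also, $\nu[e^{-\Delta_w/2}]\le e^{-\nu[\Delta_w]/4}$, because $e^{-u}\le1-u/2$ on $[0,1]$. Finally, $w_+-\tilde y\in[-3,4]$.

Markov's inequality, applied to the first two facts, and Hoeffding's inequality, applied to the third, show that the bounds
$$\hat{\mathbb E}[G_w]\ge-\gamma,\qquad \nu[\Delta_w]\le2\hat{\mathbb E}'[\Delta_w]+4\gamma,\qquad \mathbb E[w_+-\tilde y]\le\hat{\mathbb E}[w_+-\tilde y]+\eta \tag{5}$$
fail with probabilities at most $e^{-n\gamma/2}$, $e^{-n\gamma}$ and $e^{-2n\eta^2/49}$. Each is at most $e^{-n\gamma/32}$. By the choice of $n$, (5) holds throughout $\mathcal W$ with probability at least $1-\delta$.

*Optimism.* The function $G_w$ is $10$-Lipschitz in $w$, so $\hat{\mathbb E}[G_W]\ge-2\gamma$. At a prior observation, adding $f$ reduces the squared error by $\Delta_W^2+2\Delta_W(2-f)\ge2\Delta_W$. The stopping rule therefore implies
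$$\gamma>-2\gamma+2\eta\,\hat{\mathbb E}'[\Delta_W].$$
By (5) and the covering error,
$$\nu[\Delta_W]\le2\hat{\mathbb E}'[\Delta_W]+4.3\gamma\le3\gamma/\eta+4.3\gamma\le6\gamma/\eta .$$
Replacing $W$ by $W_+$ can only decrease the left side.

*Calibration.* Apply the stopping rule to the zero function. All targets are nonnegative, so $\hat{\mathbb E}[(-W)_+^2]<\gamma$, and hence $\hat{\mathbb E}[(-W)_+]\le\eta$. Equation (4) gives $\hat{\mathbb E}[W-\tilde y]\le3\eta$. By (5) and the covering error,
$$p[W_+-\bar y]-2\eta\le3\eta+\eta+\eta+\gamma/5\le6\eta .\qquad∎$$

### A.2 Proof of Lemma 3

Put $f^\circ=\bar y/2$.

*The data event.* For a fixed $[0,1]$-valued $f$, let $Z=(f-y/2)^2-(f^\circ-y/2)^2$. Then $|Z|\le1$, $\mathbb EZ=p[(f-f^\circ)^2]$ and $\mathbb EZ^2\le4\mathbb EZ$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{-Z/8}\le e^{-\mathbb EZ/16}$. So the empirical mean of $Z$ falls below $\mathbb EZ/2-\alpha/2$ with probability at most $e^{-n\alpha/16}$.

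The variable $Z$ is $2$-Lipschitz in $f$. A union bound over an $\alpha/6$-cover shows that, with probability at least $1-\delta$,
$$\mathrm{Loss}(f)-\mathrm{Loss}(f^\circ)\ge\tfrac12p[(f-f^\circ)^2]-\alpha\qquad\text{for all }f\in\mathcal F. \tag{6}$$
Fix data satisfying (6). Both $f_0$ and $f^\circ$ then have loss within $\alpha$ of the minimum, and $p[(f_0-f^\circ)^2]\le2\alpha$.

*Calibration.* Let $R_i$ be the set on which $B<1$ before step $i$. Using that step's draws, define
$$\Xi_i(h)=\sum_{l=1}^N\xi_l\,\mathbf 1_{R_i}(x'_l)\,h(x'_l).$$
Up to a constant, the objective at step $i$ is $\mathrm{Loss}(f)-2\alpha\Xi_i(f)$ plus a term in $[0,\alpha^2N]\subseteq[0,\alpha]$. Hence, for every $f\in\mathcal F$,
$$\mathrm{Loss}(f_i)-\mathrm{Loss}(f)\le2\alpha\,\Xi_i(f_i-f)+\alpha. \tag{7}$$
Taking $f=f^\circ$ and using (6) gives $p[(f_i-f^\circ)^2]\le8\alpha N$, so $p[(f_i-f_0)^2]\le20\alpha N$. Therefore
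$$p[W-\bar y]\le2\big(\sqrt{2\alpha}+20\alpha Nm\big)\le4\eta .$$

*Optimism.* For $f\in\{f_0,f^\circ\}$, the left side of (7) is at least $-\alpha$. Consequently,
$$\Xi_i(f_i-f_0)\ge\big(\Xi_i(f^\circ-f_0)\big)_+-1. \tag{8}$$
Khintchine's inequality states that $\mathbb E|\sum_l\xi_la_l|\ge\|a\|_2/\sqrt2$ (Szarek, 1976). By symmetry and the Cauchy–Schwarz inequality, $\mathbb E(\sum_l\xi_la_l)_+\ge\|a\|_1/(3\sqrt N)$. The expectation of the right side of (8) is thus at least
$$\frac{\sqrt N}{3}\,\mathbb E\,\nu\big[\mathbf 1_{R_i}|f^\circ-f_0|\big]-1 .$$

We bound the left side by an offset argument in the manner of Liang et al. (2015). Condition on the earlier steps. For a fixed $h$ with $|h|\le1$, the inequality $\cosh h\le1+h^2$ gives
$$\mathbb E\exp\big(\Xi_i(h)-N\nu[\mathbf 1_{R_i}h^2]\big)\le1 .$$
Let $h=f-f_0$, with $f$ ranging over a $[0,1]$-valued $1/N$-cover of $\mathcal F$. By Jensen's inequality, the expected maximum of the exponent is at most $d\log(eN)$. Passing from the cover to $\mathcal F$ changes the exponent by at most three. With $h_i=\mathbf 1_{R_i}(f_i-f_0)$, we obtain
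$$\frac{\sqrt N}{3}\,\mathbb E\,\nu\big[\mathbf 1_{R_i}|f^\circ-f_0|\big]\le N\,\mathbb E\,\nu[h_i^2]+d\log(eN)+4 .$$

The sets $R_i$ decrease. Moreover, $\sum_ih_i^2\le2$ pointwise, because each term is at most one and the terms vanish once $B$ reaches one. Averaging over $i$ and using $N=md$ gives
$$\mathbb E\,\nu\big[\mathbf 1_{R_{m+1}}|f^\circ-f_0|\big]\le\frac{3\,(2d+d\log(eN)+4)}{\sqrt N}\le21\sqrt{d/m}\,\log(emd).$$
Outside $R_{m+1}$, we have $W\ge2\ge\bar y$. Inside it, $(\bar y-W)_+\le2|f^\circ-f_0|$. ∎

## References

- Agarwal, A., Kakade, S., Krishnamurthy, A. and Sun, W. (2020). FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*.
- Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bach, F. (2019). Max-plus matching pursuit for deterministic Markov decision processes. arXiv:1906.08524.
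- Block, A., Dagan, Y., Golowich, N. and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. *COLT*.
- Cassel, A. and Rosenberg, A. (2026). Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning. arXiv:2606.20107.
- Dann, C., Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. (2018). On oracle-efficient PAC RL with rich observations. *NeurIPS*.
- Dong, S., Van Roy, B. and Zhou, Z. (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.
- Fan, C. (2026). Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768.
- Goldwasser, S., Kalai, A. T., Kalai, Y. T. and Montasser, O. (2020). Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. *NeurIPS*.
- Golowich, N., Moitra, A. and Rohatgi, D. (2024). Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. *FOCS*.
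- Haghtalab, N., Han, Y., Shetty, A. and Yang, K. (2022). Oracle-efficient online learning for smoothed adversaries. *NeurIPS*.
- Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*.
- Ishfaq, H. et al. (2021). Randomized exploration for reinforcement learning with general value function approximation. *ICML*.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Li, L. and Littman, M. (2010). Reducing reinforcement learning to KWIK online regression. *Annals of Mathematics and Artificial Intelligence* 58.
- Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.
- Liu, Y. and Kolarijani, M. A. S. (2024). Fitted Q-iteration via max-plus-linear approximation. arXiv:2409.08422.
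- Mhammedi, Z., Block, A., Foster, D. and Rakhlin, A. (2023). Efficient model-free exploration in low-rank MDPs. *NeurIPS*.
- Mhammedi, Z., Foster, D. and Rakhlin, A. (2024). The power of resets in online reinforcement learning. *NeurIPS*.
- Osband, I. and Van Roy, B. (2015). Bootstrapped Thompson sampling and deep exploration. arXiv:1507.00300.
- Osband, I., Van Roy, B., Russo, D. and Wen, Z. (2019). Deep exploration via randomized value functions. *JMLR* 20.
- Rohatgi, D. and Foster, D. (2025). Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. *COLT*.
- Russo, D. (2019). Worst-case regret bounds for exploration via randomized value functions. *NeurIPS*.
- Song, Y., Bagnell, J. A. and Singh, A. (2024). Hybrid reinforcement learning from offline observation alone. *ICML*.
- Song, Y., Zhou, Y., Sekhari, A., Bagnell, J. A., Krishnamurthy, A. and Sun, W. (2023). Hybrid RL: Using both offline and online data can make RL efficient. *ICLR*.
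- Szarek, S. (1976). On the best constants in the Khinchin inequality. *Studia Mathematica* 58.
- Wang, R., Salakhutdinov, R. and Yang, L. (2020). Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. *NeurIPS*.
- Wang, Y., Wang, R. and Kakade, S. (2021). An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap. *NeurIPS*.
- Weisz, G., Amortila, P. and Szepesvári, C. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Wen, Z. and Van Roy, B. (2013). Efficient exploration and value function generalization in deterministic systems. *NeurIPS*.
- Xie, T., Foster, D., Bai, Y., Jiang, N. and Kakade, S. (2023). The role of coverage in online reinforcement learning. *ICLR*.
- Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.
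- Zanette, A., Brandfonbrener, D., Brunskill, E., Pirotta, M. and Lazaric, A. (2020). Frequentist regret bounds for randomized least-squares value iteration. *AISTATS*.
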